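# A note on the sample size at which a sparse grid density estimator becomes nonnegative

Claude

*Autonomous unpublished manuscript*

## Abstract

A histogram is always a probability density, but its sparse grid counterpart can take negative values. We ask how much data makes them disappear. Fix a dimension $d\ge2$ and a positive Hölder continuous density $p$ on the closed unit cube, and let the grid size $h$ tend to zero. With $N$ piecewise constant basis functions there is a sharp threshold at $2\gamma_d^2N|\log h|/\min p$ data points. The constant is explicit, with $\gamma_2^2=2$, $\gamma_3^2=4-4\sqrt6/9$ and $\gamma_d^2\sim\log d$. With piecewise linear functions and at least of order $N$ data points, nonnegativity away from the boundary also has a sharp threshold, but its constant grows like $3^{d/2}$.

## Contents

**1 Introduction**

**2 Sparse grid spaces and their kernels**

**3 Nonnegativity of the estimator**

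- 3.1 Proof of the theorems
- 3.2 Gaussian approximation of the empirical error
- 3.3 The piecewise constant maximum
- 3.4 The piecewise linear maximum
- 3.5 The size of the constant

**References**

# 1 Introduction

A histogram with grid size $h$ in $d$ dimensions has $h^{-d}$ bins. Roberts and Bolt [13] avoid this growth by projecting the data onto a sparse grid space, of the kind surveyed by Bungartz and Griebel [6], whose dimension $N$ is of order $|\log h|^{d-1}h^{-1}$. They bound the $L^2$ error of the resulting estimator. However, this estimator is a signed combination of estimates on different grids, and it can be negative even when it is built from ordinary histograms. Franzelin and Pflüger [10] treat negative values of sparse grid functions by adding grid points. In this article we ask how many data points remove them without any correction.

The answer depends on the exact size of the largest random error. For kernel estimators, Giné and Guillou [11] show that this is asymptotically $\sqrt{2d|\log h|}$ times the largest standard deviation, just as for $h^{-d}$ independent bins. Giné and Nickl [12] prove the corresponding law for one dimensional wavelet estimators. For random Haar sums on a sparse grid, a bound of the same order is familiar from the small ball problem, as discussed by Bilyk et al. [3], but we know of no determination of the constant.

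For piecewise constant functions we show that the factor $d$ is replaced by an explicit number $\gamma_d^2$. It equals $d$ in two dimensions, is smaller in every higher dimension, and grows only like $\log d$. The reason is that few of the component grids resolve the late binary digits of any one coordinate. For $d\ge3$, and sample sizes of larger order than $N|\log h|$, we also find the order of the next term.

For the piecewise linear functions of Roberts and Bolt we determine the constant only up to an absolute factor. It is of order $3^{d/2}$, so the two kinds of basis function behave very differently as $d$ grows. All of our results concern Hölder continuous densities, and are limits as $h\to0$ with $d$ fixed.

The analysis treats the error as a spin glass. For piecewise constants, its Gaussian approximation resembles the nonhierarchical random energy model of Bolthausen and Kistler [4], with a growing number of components. The concave majorant in our formula is the one found for trees by Bovier and Kurkova [5]. The moment estimates follow the scheme of Fang and Zeitouni [9] for branching Brownian motion with decreasing variance, which we extend from one tree to a product of trees. The Gaussian approximation is Lindeberg's method with a smoothed maximum, as used by Chatterjee [7] and Chernozhukov et al. [8]. A moment bound particular to sparse grid kernels makes it work with as few as order $N$ data points.

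# 2 Sparse grid spaces and their kernels

This section collects the deterministic estimates needed in section 3. Throughout, $d\ge2$ is fixed, $h=2^{-j}$ and $j\to\infty$. The density $p$ is Hölder continuous on $[0,1]^d$ with exponent $\alpha>0$. Positive constants $c$ and $C$ may depend on $d$ and $p$. For a multi-index $\mathbf k$ we write $|\mathbf k|=\sum_sk_s$ and $|\mathbf k|_\infty=\max_sk_s$, and inequalities between multi-indices are componentwise.

We use two families of spaces $\mathbb V_k$, $k\ge0$, on the grid of size $2^{-k}$. In the *constant case*, $\mathbb V_k$ consists of the step functions on $[0,1)$. In the *linear case*, it consists of the continuous piecewise linear functions on $[0,1]$ which vanish at both ends.

Let $\mathbb W_k$ be the orthogonal complement of $\mathbb V_{k-1}$ in $\mathbb V_k$, with $\mathbb V_{-1}=\{0\}$. In both cases $\dim\mathbb W_k=2^{k-1}$ for $k\ge1$. Put
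$$
\mathbb W_{\mathbf k}=\bigotimes_{s=1}^d\mathbb W_{k_s},\qquad \mathbb S_j=\bigoplus_{|\mathbf k|\le j}\mathbb W_{\mathbf k},\qquad N=\dim\mathbb S_j .
$$
A *node* is a point of the full grid of size $h$. Functions in $\mathbb S_j$ attain their extreme values at nodes.

Let $H_k$ be the kernel of the $L^2$ projection onto $\mathbb V_k$, and let $Q_k=H_k-H_{k-1}$. The projection onto $\mathbb S_j$ has the kernel
$$
K(x,y)=\sum_{|\mathbf k|\le j}\ \prod_{s=1}^dQ_{k_s}(x_s,y_s).
$$

For hat functions on the whole line, the inverse mass matrix has entries $2^k\sqrt3(\sqrt3-2)^{|i-i'|}$. The inverse on $[0,1]$ follows by odd reflection. So in the linear case $H_k$ has Lipschitz constant $O(4^k)$. For $x$ in a compact subset of $(0,1)$, it differs from the kernel on the line by $O(\exp(-c2^k))$. Since $\mathbb V_k$ is a subspace of the space on the line,
$$
2^{-k}H_k(x,x)\le\sqrt3\,\bigl[1-(6-2\sqrt3)\,\theta(1-\theta)\bigr],\tag{1}
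$$
where $\theta$ is the fractional part of $2^kx$. On compact subsets of $(0,1)$ the difference between the two sides tends uniformly to zero as $k\to\infty$.

In both cases
$$
|Q_k(x,y)|\le C2^k\exp(-c2^k|x-y|).
$$
Hence $|K|\le CN$ and $\int|K(x,y)|\,dy\le Cj^d$. For points $x,y$ of the cube define
$$
a_s=\bigl\lfloor\log_2(1/|x_s-y_s|)\bigr\rfloor,\qquad t=(|\mathbf a|-j)_+ .
$$
For fixed $x$, the points $y$ with a given $\mathbf a$ have measure at most $2^{-|\mathbf a|}$. We have $|Q_k(x_s,y_s)|\le C2^{a_s-|k-a_s|}$, and $\sum_s|k_s-a_s|\ge t$ whenever $|\mathbf k|\le j$. Summing over $\mathbf k$ gives
$$
|K(x,y)|\le C\,2^{|\mathbf a|-t}(1+t)^{d-1}.\tag{2}
$$
If $|x-y|>\delta$ then one entry of $\mathbf a$ is bounded, so (2) implies
$$
\int_{|x-y|>\delta}K(x,y)^2\,dy\le C_\delta\,2^jj^{d-2}=o(N).\tag{3}
$$

For $k\ge1$, the integral $\int Q_k(x,y)\,dy$ is zero in the constant case. In the linear case it is $O(\exp(-c2^k))$ on compact subsets of $(0,1)$. Integrating first in the coordinate with the largest $k_s$ shows that the component of $p$ in $\mathbb W_{\mathbf k}$ is $O(2^{-\alpha|\mathbf k|_\infty})$, away from the boundary in the linear case. Therefore
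$$
\int K(x,y)p(y)\,dy\to p(x).\tag{4}
$$
The convergence is uniform in the constant case, and uniform on compact subsets of $(0,1)^d$ in the linear case.

Next consider the probability distribution $\pi_{\mathbf k}=\dim\mathbb W_{\mathbf k}/N$ on $|\mathbf k|\le j$. Let $U$ be uniformly distributed on the simplex $\{u\ge0:\sum_su_s=1\}$. Its largest entry has the distribution function
$$
F(u)=\sum_{r=0}^d(-1)^r\binom dr(1-ru)_+^{d-1},\qquad0\le u\le1 .
$$
For $m\ge1$, the spaces $\mathbb W_{\mathbf k}$ with $|\mathbf k|\le m$ have total dimension
$$
2^{m+1-d}\Bigl[\frac{m^{d-1}}{(d-1)!}+O(m^{d-2})\Bigr],
$$
whether or not some entries of $\mathbf k$ are required to be positive. The same count shows that $\pi(k_s=l)=O(1/j)$, and that $\mathbf k/j$ converges in law to $U$.

If $r$ specified entries of $\mathbf k$ exceed $l$, then subtracting $l$ from each divides the dimension by $2^{rl}$. Inclusion and exclusion now give, in both cases,
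$$
\pi(|\mathbf k|_\infty>l)=1-F(l/j)+O\bigl(j^{-1}(1-l/j)^{d-2}\bigr),\qquad0\le l<j.\tag{5}
$$

Finally, let $\hat F$ be the least concave majorant of $F$ on $[0,1]$, and define
$$
\gamma_d=\sqrt d\int_0^1\sqrt{\hat F'(u)}\,du.\tag{6}
$$
We have $F'(u)\le d(d-1)(1-u)^{d-2}$, with equality for $u>1/2$. If $d=2$ then $\hat F(u)=u$. If $d\ge3$ then $F$ is concave on $[1/2,1]$ and $F'(1)=0$, so $\hat F=F$ on some interval $[u_0,1]$ with $1/2<u_0<1$. For every $d$, therefore, $\hat F'(u)$ lies between two positive multiples of $(1-u)^{d-2}$.

# 3 Nonnegativity of the estimator

Let $X_1,\dots,X_n$ be independent with density $p$, where $n\ge1$ depends on $j$. The estimator of Roberts and Bolt [13] is defined by the following problem.

**Problem 1** Find $p_j\in\mathbb S_j$ whose inner product with each $v\in\mathbb S_j$ equals $n^{-1}\sum_iv(X_i)$.

The solution is $p_j=n^{-1}\sum_iK(\cdot,X_i)$. In the constant case its integral is one, so it is a probability density exactly when it is nonnegative. We say that an event holds *with high probability* if its probability tends to one.

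**Theorem 1 (Threshold)** *Let $d\ge2$ and let $p$ be Hölder continuous.*

(a) *In the constant case, suppose that $\min p>0$ and put*
$$
n_j=\frac{2\gamma_d^2\,N|\log h|}{\min p}.
$$
*The probability that $p_j\ge0$ everywhere tends to one if $\liminf n/n_j>1$, and to zero if $\limsup n/n_j<1$.*

(b) *In the linear case, let $B\subset(0,1)^d$ be a closed box with dyadic corners and nonempty interior, on which $p>0$. Suppose that $\liminf n/N>0$. Then the same conclusion holds for the event that $p_j\ge0$ on $B$, with $n_j=2c_jN|\log h|/\min_Bp$. The numbers $c_j$ do not depend on $n$, and for large $j$*
$$
3^{d/2}/44\le c_j\le C_0\,3^{d/2},
$$
*where $C_0$ is an absolute constant.*

The same constants govern the uniform error. Write
$$
R_j=\frac{\|p_j-\mathbb Ep_j\|_\infty}{\bigl(2\|p\|_\infty N|\log h|/n\bigr)^{1/2}}.
$$

**Theorem 2 (Uniform error)** *Let $d\ge2$, let $p$ be Hölder continuous, and suppose that $\liminf n/N>0$.*

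(a) *In the constant case, $R_j\to\gamma_d$ in probability.*

(b) *In the constant case, if $d\ge3$ and $n/(jN)\to\infty$, then with high probability*
$$
cj^{-2/3}\le\gamma_d-R_j\le Cj^{-2/3}.
$$

(c) *In the linear case, $3^{d/2}/44\le R_j^2\le C_03^{d/2}$ with high probability.*

**Remark 3** Subsection 3.5 shows that
$$
\gamma_2^2=2,\qquad\gamma_3^2=4-\tfrac49\sqrt6\approx2.911,\qquad\gamma_d^2<d\ \text{ for }d\ge3,\qquad\gamma_d^2\sim\log d\ \text{ as }d\to\infty .
$$
To leading order the piecewise constant estimator behaves as if it had $h^{-\gamma_d^2}$ independent Gaussian bins. For $d\ge3$ this picture fails at the next order, since such bins would give a relative correction of order $j^{-1}\log j$.

## 3.1 Proof of the theorems

We deduce the theorems from three propositions, which are proved in the subsequent subsections. Let $W$ be Gaussian white noise on the cube, and put
$$
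Z=\sqrt{n/N}\,(p_j-\mathbb Ep_j),\qquad G_p(x)=N^{-1/2}\int K(x,y)\sqrt{p(y)}\,dW(y),\qquad L=\sqrt{2j\log2}.
$$
Write $G$ for $G_p$ when $p=1$. These fields have bounded variances.

We use two standard facts about a centred Gaussian field on $2^{O(j)}$ points with variances at most $\sigma^2$, for which see Adler and Taylor [1]. Its supremum norm is $O(\sigma\sqrt j)$ with high probability, and its maximum has variance $O(\sigma^2)$.

**Proposition 4** *Let $M(v)$ be either $\|v\|_\infty$ or the maximum of $\chi v$ over a set of nodes, where $\chi$ is deterministic and bounded uniformly in $j$. Assume either that*

- *$\liminf n/N>0$ and $\epsilon=j^{2/5}$, or that*
- *$d\ge3$, $n/(jN)\to\infty$ and $\epsilon$ is a fixed positive multiple of $j^{-1/6}$.*

*Then, in both the constant and linear cases and uniformly in $u$,*
$$
\mathbb P\bigl(M(G_p)\le u-3\epsilon\bigr)-o(1)\le\mathbb P\bigl(M(Z)\le u\bigr)\le\mathbb P\bigl(M(G_p)\le u+3\epsilon\bigr)+o(1).
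$$

**Proposition 5** *In the constant case, fix $x^*\in[0,1]^d$. The following hold with high probability.*

(a) *$\|G\|_\infty\le\gamma_dL+1$. If $d\ge3$, then $\|G\|_\infty\le\gamma_dL-cj^{-1/6}$.*

(b) *$G_p\ge\sqrt{p(x^*)}\,\gamma_dL-Cj^{-1/6}$ at some node within distance $o(1)$ of $x^*$.*

**Proposition 6** *In the linear case, fix a box $D\subset[0,1]^d$ with nonempty interior. There is an absolute constant $A$ such that, for large $j$, the maximum over the nodes of $D$ satisfies*
$$
\Bigl(\frac1{\sqrt{16e}}-o(1)\Bigr)3^{d/4}L\le\mathbb E\max_DG\le A\,3^{d/4}L .
$$

The covariance matrix of $G_p$ is at most that of $\|p\|_\infty^{1/2}G$ in the positive semidefinite order. By the inequality of Anderson [2], the supremum norm of the first field is stochastically at most that of the second. Parts (a) and (b) of Theorem 2 now follow from Propositions 4 and 5. For part (b) we take $\epsilon$ to be a sufficiently small multiple of $j^{-1/6}$.

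By (3) and the continuity of $p$, the variance of $G_p-\sqrt p\,G$ tends uniformly to zero. Hence
$$
\|G_p-\sqrt p\,G\|_\infty=o(L)\quad\text{in probability}.\tag{7}
$$
Apply Proposition 6 to the whole cube, and to a small box on which $p$ is nearly maximal. Since $16e<44$, the concentration of Gaussian maxima, the symmetry of $G$ and Proposition 4 give Theorem 2(c).

For Theorem 1, let $B$ be the whole cube in the constant case, and suppose first that $\liminf n/N>0$. By (4), the function $\chi=-1/\mathbb Ep_j$ tends uniformly to $-1/p$ on $B$. Let $M(v)$ be the maximum of $\chi v$ over the nodes of $B$. For large $j$,
$$
p_j\ge0\text{ on }B\quad\text{if and only if}\quad M(Z)\le\sqrt{n/N}.
$$
Proposition 4, equation (7) and concentration show that
$$
M(Z)=m_j+o(L)\ \text{ in probability},\qquad m_j=\mathbb E\max_B\bigl(-G/\sqrt p\bigr),
$$
where the maximum is again over nodes.

We bound this maximum above by $\|G\|_\infty/\sqrt{\min_Bp}$, and below by looking near a point where $p$ is smallest. In the constant case, Proposition 5 for the uniform density gives $m_j\sim\gamma_dL/\sqrt{\min p}$. In the linear case, Proposition 6 shows that $c_j=m_j^2\min_Bp/L^2$ obeys the stated bounds. In either case $n_j\sim Nm_j^2$, and the conclusion follows.

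It remains to treat small samples in the constant case. Passing to subsequences, we may assume that $n/N\to0$ and that one of the following two situations holds.

In the first, $n\ge c2^jj^{d'-1}$ and $n=o(2^jj^{d'})$ for some $d'$ with $2\le d'<d$. Integrating out the last $d-d'$ coordinates of $p_j$ gives the $d'$ dimensional estimator of the marginal density. We have just shown that this takes negative values with high probability, so $p_j$ does too.

In the second, $n=o(j2^j)$. Divide the cube into slabs of width $2h$ in the first coordinate, and let $S$ count the slabs containing exactly one data point. If $n\le2^{j/2}$, then $X_1$ is alone in its slab with high probability. Otherwise $\mathbb ES\ge n2^{-o(j)}$, while the Efron–Stein inequality gives $\operatorname{Var}S\le2n$. Either way $S>0$ with high probability.

Write $\hat p_{k,l}$ for the ordinary histogram of level $(k,l,0,\dots,0)$. Averaging $p_j$ over the cells of level $(j,1,0,\dots,0)$ gives
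$$
\hat p_{j,0}+\hat p_{j-1,1}-\hat p_{j-1,0}.
$$
In a slab containing exactly one data point, this is negative on the quarter diagonally opposite that point. This completes the proof of Theorem 1.

## 3.2 Gaussian approximation of the empirical error

Here we prove Proposition 4. Listing each node twice, with $\chi=\pm1$, reduces the supremum norm to the other form of $M$. The list has at most $e^{2dj}$ entries. For a vector $z$ indexed by this list, put
$$
\beta=2dj/\epsilon,\qquad\Psi(z)=\beta^{-1}\log\sum_xe^{\beta z(x)} .
$$
Then $0\le\Psi(z)-\max z\le\epsilon$. Fix a smooth decreasing function $\varphi$, equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. The function $f(z)=\varphi((\Psi(z)-u)/\epsilon)$ lies between the indicators of $\{\max z\le u\}$ and $\{\max z\le u+2\epsilon\}$.

Let $\langle\cdot\rangle_\theta$ denote the average over $x$ with weights proportional to $e^{\beta(z(x)+\theta y(x))}$. The $r$th derivative of $\Psi(z+\theta y)$ in $\theta$ is $\beta^{r-1}$ times the $r$th cumulant of $y$ for this average. Hence, for $0\le\theta\le1$,
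$$
\Bigl|\frac{d^3}{d\theta^3}f(z+\theta y)\Bigr|\le\frac{C\beta^2}\epsilon\langle|y|^3\rangle_\theta
\le\frac{C\beta^2}\epsilon\langle|y|^3e^{\beta|y|}\rangle_0\langle e^{\beta|y|}\rangle_0
\le\frac{C\beta^2}\epsilon\langle|y|^3e^{2\beta|y|}\rangle_0 .
$$
The second step uses Jensen's inequality. The third uses the positive correlation of increasing functions of $|y|$.

The vector $\chi Z$ is a sum of $n$ independent copies of
$$
y(x)=\chi(x)\,\frac{K(x,X_1)-\mathbb Ep_j(x)}{\sqrt{nN}}.
$$
Replace these one at a time by copies of a centred Gaussian vector $y'$ with the same covariance. In Taylor's formula the terms up to second order have equal expectations, and the weights in $\langle\cdot\rangle_0$ are independent of the vector being replaced. So the total change in $\mathbb Ef$ is at most
$$
\frac{Cn\beta^2}\epsilon\max_x\mathbb E\Bigl[|y(x)|^3e^{2\beta|y(x)|}+|y'(x)|^3e^{2\beta|y'(x)|}\Bigr].\tag{8}
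$$

By (2) and $|K|\le CN$, we have $|K|\le CN(1+t)/j$. Under either hypothesis it follows that
$$
\frac{\beta|K|}{\sqrt{nN}}\le C\epsilon^{-1}\sqrt{N/n}\,(1+t)=o(1)(1+t).
$$
Also $|\mathbb Ep_j|\le Cj^d$. The first expectation in (8) is therefore at most
$$
\frac C{(nN)^{3/2}}\sum_{\mathbf a}2^{-|\mathbf a|}\Bigl[8^{|\mathbf a|-t}(1+t)^{3d}+j^{3d}\Bigr]e^{o(1)(1+t)}\le\frac{C4^jj^{d-1}}{(nN)^{3/2}},
$$
because the main terms decay geometrically on both sides of $|\mathbf a|=j$. The second expectation is $O(n^{-3/2})$, which is smaller. Thus (8) is
$$
O\bigl(\epsilon^{-3}j^{3-d}\sqrt{N/n}\bigr),
$$
and this tends to zero under either hypothesis.

The sum of the Gaussian vectors has the law of $\chi(G_p-N^{-1/2}\xi\,\mathbb Ep_j)$, where $\xi=\int\sqrt p\,dW$ is standard normal. With high probability this differs from $\chi G_p$ by less than $\epsilon$ everywhere. Proposition 4 follows.

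## 3.3 The piecewise constant maximum

Let $\eta_{\mathbf k}(x)$ be the projection of white noise onto $\mathbb W_{\mathbf k}$, evaluated at $x$ and scaled to unit variance. Up to sign, it is the coefficient of the one Haar function in $\mathbb W_{\mathbf k}$ whose support contains $x$. It depends only on the first $k_s$ binary digits of each $x_s$, and $G=\sum\sqrt{\pi_{\mathbf k}}\,\eta_{\mathbf k}$.

**Lemma 7** *Let $\pi$ be either of the two level distributions of section 2, with $m$ in place of $j$. Put*
$$
g=\sum_{\mathbf k\ne\mathbf0}\sqrt{\pi_{\mathbf k}}\,\eta_{\mathbf k},\qquad\mu=\gamma_d\sqrt{2m\log2}.
$$
*As $m\to\infty$, with high probability $\max g\le\mu+o(1)$, and $\max g\le\mu-cm^{-1/6}$ if $d\ge3$. Moreover, for large $m$,*
$$
\mathbb P\bigl(\max g\ge\mu-Cm^{-1/6}\bigr)\ge\exp(-Cm^{1/3}).
$$

**Proof:** We first express $g$ in terms of a random walk. For $1\le l\le m$ put
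$$
w_l=\pi(|\mathbf k|_\infty=l),\qquad b_l=\hat F\Bigl(\frac lm\Bigr)-\hat F\Bigl(\frac{l-1}m\Bigr),\qquad\beta_l=\frac\lambda{\sqrt{b_l}},\qquad\lambda=\sqrt{2d\log2}.
$$
The $b_l$ are nonincreasing and comparable to $(m-l+1)^{d-2}/m^{d-1}$. Call $l$ a *corner* if $l=m$ or $b_{l+1}<b_l$.

Let $z_l=\pi(|\mathbf k|_\infty>l)-1+\hat F(l/m)$. Then $z_0=O(b_1)$ and $z_m=0$, and (5) gives $z_l\ge-Cb_l$. At a corner $l<m$, the majorant is not affine on $[(l-1)/m,(l+1)/m]$, so it touches $F$ there. The bounds on $F'$ and $\hat F'$ then give $z_l=O(b_l)$.

For any sequence $\phi_i$, summation by parts gives
$$
\sum_{i\le l}\phi_i(w_i-b_i)=\phi_1z_0+\sum_{i<l}(\phi_{i+1}-\phi_i)z_i-\phi_lz_l .
$$
When $\phi_i$ is a function of $b_i$, only corners contribute to the sum on the right. For $\phi_i=1/b_i$ this sum is $O\bigl(\sum(b_i/b_{i+1}-1)\bigr)=O(\log m)$, since the ratios are bounded and their product is $O(m^{d-2})$. Therefore
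$$
\Lambda_l:=\sum_{i\le l}\beta_i^2w_i\le\lambda^2l+O(\log m),\qquad\Lambda_l=\lambda^2l+O(\log m)\ \text{ at corners}.\tag{9}
$$
For $\phi_i=b_i^{-1/2}$ the sum is $O\bigl(\sum(\sqrt{b_i}-\sqrt{b_{i+1}})\bigr)=O(m^{-1/2})$. As $\hat F'$ is monotone and bounded, comparison with (6) gives
$$
\sum_l\beta_lw_l=\lambda\sum_l\sqrt{b_l}+O(m^{-1/2})=\mu+O(m^{-1/2}).
$$

Now define
$$
Y_l(x)=\sum_{1\le|\mathbf k|_\infty\le l}\beta_{|\mathbf k|_\infty}\sqrt{\pi_{\mathbf k}}\,\eta_{\mathbf k}(x)-\Lambda_l .
$$
This function is constant on dyadic cubes of side $2^{-l}$. For fixed $x$ it is a Gaussian random walk in $l$, with mean $-\Lambda_l$ and variance $\Lambda_l$. Under the tilted law
$$
d\tilde{\mathbb P}=\exp\bigl(Y_m(x)+\Lambda_m/2\bigr)\,d\mathbb P
$$
the walk is centred and has the same variances.

Put $\delta_l=1/\beta_l-1/\beta_{l+1}$ for $l<m$, and $\delta_m=1/\beta_m$. These numbers are nonnegative, vanish except at corners, and have sum $O(m^{-1/2})$. Another summation by parts gives
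$$
g(x)-\mu=\sum_l\delta_lY_l(x)+O(m^{-1/2}).\tag{10}
$$

*Upper bounds.* At a corner $l$, the sum of $e^{Y_l}$ over the $2^{dl}$ cubes has expectation $2^{dl}e^{-\Lambda_l/2}\le m^C$. By Markov's inequality, with high probability
$$
Y_l(x)\le C\log m\quad\text{for all }x\text{ and all corners }l.\tag{11}
$$
Together with (10), this proves the first bound.

Let $d\ge3$, and let $I$ be the set of integers in $[u_1m,u_2m]$, where $u_0<u_1<u_2<1$ are fixed. Then $\delta_l\ge cm^{-3/2}$ on $I$. Suppose that (11) holds and that $g(x)\ge\mu-\varepsilon m^{-1/6}$, where $\varepsilon>0$ is a small constant. By (10), the nonnegative terms $\delta_l(C\log m-Y_l(x))$ have sum at most $2\varepsilon m^{-1/6}$. Hence $|Y_l(x)|\le\rho$ for at least half of the $l\in I$, where $\rho=C_1\varepsilon m^{1/3}$ and $C_1$ does not depend on $\varepsilon$.

Under $\tilde{\mathbb P}$ this last event has probability at most $m\exp(-cm/\rho^2)$. To see this, split $I$ into residue classes modulo $\lceil4\rho^2\rceil$. In some class the walk must lie in $[-\rho,\rho]$ at least half of the time. By (9), the steps between successive times of a class have variance at least $16\rho^2$. So each visit has conditional probability at most $1/4$, and the binomial tail bound applies.

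Consider the last $l\in I$ with $|Y_l(x)|\le\rho$. By that time the walk has made $|I|/2$ visits, and it satisfies $Y_l\ge-\rho$. For each fixed $l\in I$, undoing the tilt up to time $l$ shows that the expected number of cubes of side $2^{-l}$ with these two properties is at most
$$
2^{dl}e^{\rho-\Lambda_l/2}\,m\exp(-cm/\rho^2)\le m^C\exp(\rho-cm/\rho^2).
$$
For small $\varepsilon$ the sum over $l$ tends to zero. This proves the second bound.

*Lower bound.* Assign each term of $g$ to the coordinate in which $\mathbf k$ is largest. If $r$ coordinates tie, first write that term, in law, as a sum of $r$ independent copies of $\sqrt{\pi_{\mathbf k}/r}\,\eta_{\mathbf k}$, and assign one to each. Since $\pi$ is symmetric, this splits $Y_l(x)$ into $d$ independent walks $Y_l^s(x)$, each with mean $-\Lambda_l/d$ and variance $\Lambda_l/d$.

Now take $\rho=m^{1/3}$. Let $E_x$ be the event that $|Y_l^s(x)|\le\rho$ for all $s$ and $l$. Let $S$ count the cubes of side $2^{-m}$ on which it occurs. On $E_x$, equation (10) gives $g(x)\ge\mu-Cm^{-1/6}$.

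Under $\tilde{\mathbb P}$ the $d$ walks are independent Brownian motions, sampled at times up to $O(m)$. Each stays in $[-\rho,\rho]$ with probability at least $c\exp(-Cm/\rho^2)$. Thus
$$
\mathbb ES\ge2^{dm}e^{-d\rho-\Lambda_m/2}\,\tilde{\mathbb P}(E_x)\ge\exp(-Cm^{1/3}).
$$

For two cubes $x$ and $y$, let $l_s$ be the position of the first digit at which $x_s$ and $y_s$ differ, with $l_s=m$ if they agree. The sum
$$
V=\sum_s\bigl(Y_m^s(y)-Y_{l_s}^s(y)\bigr)
$$
involves only Haar functions whose supports miss $x$, so it is independent of $E_x$. On $E_y$ we have $V\ge-2d\rho$. By (9),
$$
\mathbb Ee^V=\exp\Bigl(-\frac1{2d}\sum_s(\Lambda_m-\Lambda_{l_s})\Bigr)\le m^C2^{|\mathbf l|-dm}.
$$
Hence $\mathbb P(E_x\cap E_y)\le\mathbb P(E_x)\,m^Ce^{2d\rho}2^{|\mathbf l|-dm}$.

For fixed $x$, each of the $m^d$ values of $\mathbf l$ arises from at most $2^{d+dm-|\mathbf l|}$ cubes $y$. It follows that $\mathbb ES^2\le m^Ce^{2d\rho}\,\mathbb ES$. Therefore
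$$
\mathbb P(S>0)\ge\frac{(\mathbb ES)^2}{\mathbb ES^2}\ge\exp(-Cm^{1/3}).\qquad\square
$$

Proposition 5(a) follows by applying the lemma to $g$ and $-g$ with $m=j$, since the omitted term $\mathbf k=\mathbf0$ has variance $1/N$.

For Proposition 5(b), let $r=\lceil C_2j^{1/3}\rceil$ with $C_2$ large. Choose a dyadic cube $D$ of side $2^{-r}$ whose closure contains $x^*$. Replacing $p$ by the constant $p(x^*)$ on $D$ changes $G_p$ by a field with variances $O(2^{-\alpha r})$, which is negligible.

After this replacement, write the field as $G'+G''$, where $G'$ comes from the terms of $K$ with all $k_s>2r$. The restriction of $G'$ to $D$ involves only Haar functions supported in $D$, so by orthogonality it is independent of $G''$. The levels in $G''$ have total weight $O(r/j)$, and so $G''$ has variances $O(r/j)$.

On the $2^{dr}$ subcubes of $D$ of side $2^{-2r}$, the field $G'$ consists of independent rescaled copies of
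$$
\sqrt{p(x^*)}\,\bigl(1-O(r/j)\bigr)\,g .
$$
Here $m=j-2dr$, and $g$ has the level distribution in which all $k_s\ge1$. For large $C_2$ we have $2^{dr}\exp(-Cm^{1/3})\to\infty$. Lemma 7 then gives
$$
\max_DG'\ge\sqrt{p(x^*)}\,\gamma_dL-Cj^{-1/6}
$$
with high probability. By independence, the value of $G''$ at the maximising node is of order $j^{-1/3}$ in probability. This proves Proposition 5.

## 3.4 The piecewise linear maximum

In the linear case the variance of $G(x)$ depends on the binary digits of $x$. Put
$$
q_k=2^{1-k}Q_k,\qquad q_{\mathbf k}(x,y)=\prod_sq_{k_s}(x_s,y_s).
$$
A single argument denotes the value on the diagonal, which is nonnegative. The covariance of $G$ is $\sum\pi_{\mathbf k}q_{\mathbf k}(x,y)$.

By section 2, $q_k$ is bounded and has Lipschitz constant $O(2^k)$, and $q_k(x_s,y_s)=O(4^{a_s-k})$. The levels with $|k_s-a_s|\le\sqrt j$ for some $s$ have weight $o(1)$. Consequently, uniformly in $x$ and $y$,
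$$
\mathbb E\bigl(G(x)-G(y)\bigr)^2=\sum_{\mathbf k\not\le\mathbf a}\pi_{\mathbf k}\bigl[q_{\mathbf k}(x)+q_{\mathbf k}(y)\bigr]+o(1).\tag{12}
$$

*Lower bound.* Define $\tau<\tau'$ by
$$
(1-\tau)^{d-1}=\frac1{2d},\qquad1-\tau'=(1-\tau)\Bigl(1-\frac1d\Bigr).
$$
Then $\tau'-\tau\ge1/(4d)$. Since $(1-\tau-\tau')_+\le(1-\tau)(1-\tau')$, we also have
$$
v_0:=\mathbb P\bigl(U_1>\tau',\ U_s\le\tau\text{ for }s>1\bigr)\ge(1-\tau')^{d-1}\Bigl(1-\frac{d-1}{2d}\Bigr)\ge\frac1{4ed}.
$$

Fix a dyadic point $x^0$ in the interior of $D$, and consider the nodes with
$$
x_s=x_s^0+i_s2^{-\lfloor\tau'j\rfloor},\qquad0\le i_s<2^{(\tau'-\tau)j}.
$$
If $k>\tau'j$, or if $\sqrt j\le k\le\tau j-\sqrt j$, then $2^{k-1}x_s$ is within $o(1)$ of an integer. For such $k$ the asymptotic equality in (1) gives $q_k(x_s)=\sqrt3+o(1)$.

If two of these nodes differ in coordinate $s$, then $a_s\le\tau'j$. The levels with $k_s>\tau'j$ and all other entries at most $\tau j$ then contribute $2\cdot3^{d/2}v_0+o(1)$ to (12). These sets of levels are disjoint for different $s$.

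So for any fixed $v<3^{d/2}v_0$ and large $j$, the mean square increments of $G$ on these nodes are at least those of $\sqrt v\sum_s\xi_{s,i_s}$, where the $\xi_{s,i}$ are independent and standard normal. The Sudakov–Fernique inequality [1] states that the expected maxima are then ordered in the same way. Hence
$$
\mathbb E\max_DG\ge(1-o(1))\,d\sqrt{v(\tau'-\tau)}\,L .
$$
Since $d^2v_0(\tau'-\tau)\ge1/(16e)$, the lower bound follows.

*Upper bound.* We show that few nodes have a large variance. Below, $A$ denotes various absolute constants. As $G$ vanishes on the boundary, we consider only nodes in $[0,1)^d$.

Let $\omega_{s,k}$ be one if digits $k+1$ and $k+2$ of $x_s$ differ, and zero otherwise. When they differ, $\theta\in[1/4,3/4]$ in (1). Thus
$$
2^{-k}H_k(x_s,x_s)\le\sqrt3\,(1-\omega_{s,k}/3).
$$
Divide the levels into blocks of length $\lfloor\sqrt j\rfloor$. Let $\bar\omega_s(u)$ be the mean of $\omega_{s,k}$ over the block containing $\lceil ju\rceil$. Since $q_k=2\cdot2^{-k}H_k-2^{1-k}H_{k-1}$, the mean of $q_k(x_s)$ over a block is at most $\sqrt3(1-\bar\omega_s/3)+o(1)$.

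We claim that for any proper subset $J$ of the coordinates, uniformly in $x$ and $l$,
$$
\sum_{|\mathbf k|_\infty>l}\pi_{\mathbf k}q_{\mathbf k}(x)\le3^{d/2}\,\mathbb E\Bigl[\mathbf 1_{\{\max_sU_s>l/j\}}\prod_{s\in J}\bigl(1-\bar\omega_s(U_s)/3\bigr)\Bigr]+o(1).\tag{13}
$$
Suppose that $d\notin J$, and fix $\mathbf k'=(k_1,\dots,k_{d-1})$. It contributes only if the largest entry of $(\mathbf k',j-|\mathbf k'|)$ exceeds $l$. Summing over all $k_d\le j-|\mathbf k'|$ telescopes to $H_{j-|\mathbf k'|}(x_d,x_d)$. By (1), the contribution of $\mathbf k'$ is at most
$$
(\sqrt3+o(1))\,\frac{(d-1)!}{j^{d-1}}\prod_{s<d}q_{k_s}(x_s).
$$
Summing this over products of blocks gives (13), because the products which meet the boundary of the region have volume $o(j^{d-1})$.

Now put
$$
\mathcal E_s=\frac dj\sum_{k=1}^je^{-dk/j}\omega_{s,k}\in[0,1],\qquad\mathcal E=\sum_s\mathcal E_s .
$$
Let $J$ consist of the $\lfloor d/2\rfloor$ coordinates with the largest $\mathcal E_s$, so that $\sum_{s\in J}\mathcal E_s\ge\mathcal E/3$. With $r=d-1-|J|$, the density of $(U_s)_{s\in J}$ on its simplex is
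$$
\frac{(d-1)!}{r!}\Bigl(1-\sum_{s\in J}u_s\Bigr)^r\le\frac{d!\,e^d}{d^d}\cdot\frac{r^r}{r!\,e^r}\prod_{s\in J}de^{-du_s}\le A\prod_{s\in J}de^{-du_s}.
$$
The first step maximises the ratio over $\sum u_s$, and the second is Stirling's formula. Thus (13) with $l=0$ gives, for large $j$,
$$
\operatorname{Var}G(x)\le A3^{d/2}\prod_{s\in J}(1-\mathcal E_s/3)+o(1)\le A3^{d/2}e^{-\mathcal E/9}.\tag{14}
$$

For $\nu=1,\dots,d$, let $\mathcal X_\nu$ be the set of nodes with $\nu-1\le\mathcal E\le\nu$. For $i=0,\dots,d$, partition this set according to the first
$$
l_i=\min\Bigl\{j,\Bigl\lceil j\,\frac{i+\log d}{d-1}\Bigr\rceil\Bigr\}
$$
digits of each coordinate. The parts for $i=d$ are single nodes. By (12), and (13) with $J$ empty, mean square increments within a part are at most
$$
2\cdot3^{d/2}d(1-l_i/j)^{d-1}+o(1)\le A3^{d/2}e^{-i}.
$$

A part is determined by the first two digits of each coordinate and the $\omega_{s,k}$ with $k\le l_i$. Since $j\mathcal E\le j\nu$, the number of parts is at most
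$$
4^de^{j\nu}\prod_{k\le l_i}\bigl[1+\exp(-de^{-dk/j})\bigr]^d\le\exp\Bigl(j\nu+j\int_0^{dl_i/j}\exp(-de^{-u})\,du+O(1)\Bigr).
$$
The integral up to $\log d$ is less than one, and $dl_i/j\le\log d+1+2i$ for large $j$. So there are at most $\exp(j(\nu+2i+3))$ parts.

Dudley's inequality [1] bounds an expected maximum by $A$ times the integral, over all radii, of the square root of the logarithm of the covering number in the root mean square distance. Using (14) for the diameter, we obtain
$$
\mathbb E\max_{\mathcal X_\nu}G\le A3^{d/4}\sqrt j\sum_{i\ge0}\min\{e^{-\nu/18},e^{-i/2}\}\sqrt{\nu+2i+3}\le A3^{d/4}L .
$$
Each of these maxima has bounded variance, so taking the largest of them adds only $O(1)$ to the expectation. This proves Proposition 6.

## 3.5 The size of the constant

Since $\int\hat F'=1$, the Cauchy–Schwarz inequality gives $\gamma_d^2\le d$. Equality holds exactly when $\hat F'$ is constant, that is, when $d=2$.

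For $d=3$, the function $F(u)$ equals $(3u-1)_+^2$ on $[0,1/2]$ and $1-3(1-u)^2$ on $[1/2,1]$. The majorant follows the tangent from the origin as far as $u_*=\sqrt{2/3}$, and then follows $F$. Hence
$$
\gamma_3^2=18(1-u_*)\Bigl[u_*+\tfrac23(1-u_*)\Bigr]^2=4-\tfrac49\sqrt6 .
$$

For large $d$, put $\Phi(u)=F(u/d)$, so that $\gamma_d=\int_0^d\sqrt{\hat\Phi'}$. The union bound gives $1-\Phi(u)\le de^{-u(d-1)/d}$. Apply the Cauchy–Schwarz inequality on $[0,\frac d{d-1}\log d]$ and on each subsequent unit interval. This gives
$$
\gamma_d\le\sqrt{\frac{d\log d}{d-1}}+\sum_{i\ge0}e^{-i/4}=\sqrt{\log d}+O(1).
$$

In the other direction, $\hat\Phi'\le\sup_u\Phi(u)/u$ and $\int\hat\Phi'=1$. Therefore $\gamma_d^2\ge\inf_uu/\Phi(u)$, where only $u\ge1$ matters because $\Phi$ vanishes on $[0,1]$. The events $\{U_s>u/d\}$ are pairwise negatively correlated, so Chebyshev's inequality gives
$$
\Phi(u)\le\frac1{d(1-u/d)^{d-1}}.
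$$
For $u\le\log d-2\log\log d$ the right side is at most $(1+o(1))/\log^2d$. For larger $u$ we simply have $u/\Phi(u)\ge u$. It follows that $\gamma_d^2\ge\log d-2\log\log d$ for large $d$, and so $\gamma_d^2\sim\log d$.

# References

[1] R. J. Adler and J. E. Taylor. *Random Fields and Geometry*. Springer, New York, 2007.

[2] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6:170–176, 1955.

[3] D. Bilyk, M. T. Lacey, and A. Vagharshakyan. On the small ball inequality in all dimensions. *J. Funct. Anal.*, 254:2470–2502, 2008.

[4] E. Bolthausen and N. Kistler. On a nonhierarchical version of the generalized random energy model. *Ann. Appl. Probab.*, 16:1–14, 2006.

[5] A. Bovier and I. Kurkova. Derrida's generalized random energy models 2: models with continuous hierarchies. *Ann. Inst. H. Poincaré Probab. Statist.*, 40:481–495, 2004.

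[6] H.-J. Bungartz and M. Griebel. Sparse grids. *Acta Numerica*, 13:147–269, 2004.

[7] S. Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.

[8] V. Chernozhukov, D. Chetverikov, and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.*, 41:2786–2819, 2013.

[9] M. Fang and O. Zeitouni. Slowdown for time inhomogeneous branching Brownian motion. *J. Stat. Phys.*, 149:1–9, 2012.

[10] F. Franzelin and D. Pflüger. Limiting ranges of function values of sparse grid surrogates. In *Sparse Grids and Applications – Miami 2016*. Springer, 2018.

[11] E. Giné and A. Guillou. Rates of strong uniform consistency for multivariate kernel density estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 38:907–921, 2002.

[12] E. Giné and R. Nickl. Uniform limit theorems for wavelet density estimators. *Ann. Probab.*, 37:1605–1646, 2009.

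[13] S. G. Roberts and S. Bolt. A note on the convergence analysis of a sparse grid multivariate probability density estimator. *ANZIAM J.*, 50:C858–C870, 2009.
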